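# Exact Reductions from Soft Margin Ranking over Tuples: A Dichotomy and Tight Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking criteria such as the AUC and the volume under the ROC surface are averages over tuples of instances. For $k$ groups of $m$ instances, the corresponding soft margin optimization problem has size $m^k$. We determine when it can be reduced exactly to a problem of nearly linear size. First, we prove a dichotomy for concave piecewise linear margins. If the margin of a tuple is that of its worst positive–negative pair, the problem reduces to a linear program of size $m\,\mathrm{polylog}\,m$, and for the AUC the optimal size is $\Theta(m\log m)$. Every other margin requires size $\Omega(m^2)$. Second, for linear margins in $k\ge3$ scores, we show that the optimal size is $m^{\lceil k/2\rceil}$ up to a logarithmic factor. The polynomial lower bounds are unconditional and hold for all convex programs built from constraints of bounded dimension.

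## 1 Introduction

A ranking function is usually judged on tuples of instances. The AUC counts correctly ordered pairs. The volume under the ROC surface counts correctly ordered triples from three classes [21]. Other criteria compare one positive instance with several negative ones, or the total scores of two teams [11]. In each case the natural large margin formulation has a slack variable for every tuple, and is therefore much larger than the sample.

Suehiro, Hatano and Takimoto [19] studied how to avoid this growth for the 1-norm soft margin over pairs. They reduced the hard margin problem exactly to a problem of linear size. For the soft margin they obtained an approximate reduction, developed further in [20]. Their work raises a general question: for which ranking criteria can the tuples be eliminated without loss?

In this paper, we answer this question for concave piecewise linear margins. An *exact reduction* is a convex program that sees the data only through the scores of the instances, as the programs of [19] do, and always has the same optimum as the problem over tuples.

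First, we show that exact reductions of nearly linear size exist precisely for *worst-pair margins*. These compare the lowest score in one part of the tuple with the highest score in another. Every other margin needs size $\Omega(m^2)$ (Theorem 11). For example, comparing a positive instance with the *maximum* of two negative scores costs $m\,\mathrm{polylog}\,m$, whereas comparing it with their *mean* costs $\Omega(m^2)$.

Second, we find the optimal exponent for every linear margin and for three-class ranking (Theorems 8 and 9). Table 1 lists the bounds.

**Table 1.** Size of exact reductions for $k$ groups of $m$ instances. Bounds marked LP concern linear programs.

| margin of a tuple with scores $y$ | lower bound | upper bound |
|---|---|---|
| $(y_1-y_2)/2$ (AUC) | $\Omega(m\log m)$, LP | $O(m\log m)$ |
| worst pair | $\Omega(m\log m)$, LP | $O(m\log^{k+1}m)$ |
| $\min(y_1-y_2,\,y_2-y_3)/2$ | $\Omega(m^2)$ | $O(m^2\log m)$ |
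| linear, $k\ge3$ nonzero coefficients | $\Omega(m^{\lceil k/2\rceil})$ | $O(m^{\lceil k/2\rceil}\log m)$ |
| any margin that is not worst-pair | $\Omega(m^2)$ | $O(m^k)$ |

The main step is an incompressibility theorem (Theorem 3). Margin constraints indexed by the values of low-degree polynomials cannot be compressed by more than a constant factor, whatever auxiliary variables are introduced. This theorem also determines the extension complexity of $(\max,+)$-convolution up to a constant factor, and that of the polytope of degree sequences of $k$-partite hypergraphs up to a logarithmic factor (Corollary 12).

The upper bounds use Goemans' formulation of the permutahedron by sorting networks [9], as extended in [13, 15], and the $\Omega(m\log m)$ bound uses his face counting argument. With these tools, the case of pairs takes only one further identity. Linear margins then follow by the meet-in-the-middle idea of Horowitz and Sahni [10]. Our main contributions are the polynomial lower bounds and the construction for general worst-pair margins.

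Several other lines of work are related. The pairwise hinge loss can be evaluated by sorting, which gives fast cutting plane methods [12], but these do not provide a single small program. Erickson [5] proved an $\Omega(m^{\lceil k/2\rceil})$ bound for $k$-SUM in decision trees whose queries have at most $k$ terms. That bound fails once $2k$ terms are allowed [14], while our constraints may have any number of terms. Lower bounds for linear formulations go back to Yannakakis [22], whose covering method we build on. Pelleriti and Pokutta [17] recently obtained a nearly tight polynomial bound for spanning trees, where covering does not suffice. Fawzi [7], Averkov [2] and Saunderson [18] showed that certain non-polyhedral cones have no representation by small cones. We borrow their use of short chains of faces, here to count constraints. Our hard instances use random dilations modulo one, an idea from Erdős' work on sum-free sets [4].

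## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $(a)_+=\max(a,0)$. The indicator vector of a set $S$ is $\mathbf 1_S$.

Consider a system in finitely many real variables $y$ that consists of affine equations and $R$ constraints
$$\pi_l(y)\in K_l\qquad(l=1,\dots,R),$$
where each $\pi_l$ is an affine map to $\mathbb R^b$ and each $K_l\subseteq\mathbb R^b$ is convex. If a set $K$ is an affine image of the solution set, we call the system a *formulation* of $K$ of *size* $R$ and *arity* $b$. It is *linear* if all $R$ constraints are linear inequalities.

Arity 3 already covers exponential cones and, after large cones are split into three-dimensional ones, convex quadratic and second-order cone programs. Equations and variables are not counted, which strengthens the lower bounds. In our constructions their number is of the same order as the size.

Write $y\preceq z$ if $z_1\ge\dots\ge z_n$ and $y$ is a convex combination of coordinate permutations of $z$. We use two known results.

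**Theorem 1 (Goemans [9]; see also [13, 15]).** The set $\{(y,z)\in\mathbb R^{2n}: y\preceq z\}$ has a linear formulation of size $O(n\log n)$.

The formulation takes a sorting network [1] with input $y$ and sorted output $z$. A comparator with inputs $a,a'$ and outputs $c,c'$ is replaced by $a+a'=c+c'$, $c\ge a$, $c\ge a'$.

For a function $F$ on the subsets of a finite set $I$, let $d(X)=\sum_{i\in X}d_i$ and
$$E(F)=\{(d,\tau)\in\mathbb R^I\times\mathbb R:\ \tau+d(X)\le F(X)\text{ for all }X\subseteq I\}.$$

**Theorem 2 (Edmonds [3], Frank [8]; see [16]).** Let $F$ and $F'$ be submodular.

(a) If $F(\emptyset)=F(I)=0$, then for all $x\in\mathbb R^I$,
$$\int_{\mathbb R}F(\{i:x_i>s\})\,ds=\max\{d\cdot x:\ (d,0)\in E(F),\ d(I)=0\}.$$

(b) $E(F+F')=E(F)+E(F')$.

Part (b) is Frank's sandwich theorem. It places a function $\tau_1+d_1(X)$ between the supermodular function $\tau+d(X)-F'(X)$ and the submodular function $F(X)$.

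### 2.1 1-norm soft margin over tuples of instances

The sample consists of $k\ge2$ groups of $m$ instances. We are given base ranking functions $h_1,\dots,h_N$ with values in $[-1,1]$, and seek a convex combination $f=\sum_l\alpha_lh_l$. Let $x_{j,i}$ be the score that $f$ gives to instance $i$ of group $j$. For a tuple $\mathbf i\in[m]^k$, put $x[\mathbf i]=(x_{1,i_1},\dots,x_{k,i_k})$.

A *margin* is a function
$$\mu(y)=\min_{v\in\mathcal V}v\cdot y\qquad(y\in\mathbb R^k)$$
that is positive somewhere, where $\mathcal V$ is a finite set of vectors with $\sum_jv_j=0$ and $\|v\|_1=1$. Thus each $v$ compares two weighted averages of scores. We may assume that $\mathcal V$ is the vertex set of its convex hull.

The *width* $w\ge2$ of $\mu$ is the largest number of nonzero entries in a vertex of $\operatorname{conv}\mathcal V$ or in the difference of two adjacent vertices. A *worst-pair margin* has the form
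$$\mu(y)=\tfrac12\Big(\min_{j\in P}y_j-\max_{j\in Q}y_j\Big)$$
for disjoint nonempty $P,Q\subseteq[k]$.

For $\nu\in[m^k]$, the 1-norm soft margin problem over tuples is to maximize over $\alpha$ the function
$$\Phi(x)=\max_{\rho}\Big(\rho-\frac1\nu\sum_{\mathbf i\in[m]^k}\big(\rho-\mu(x[\mathbf i])\big)_+\Big).\tag{1}$$
The maximum in (1) is attained when $\rho$ is the $\nu$-th smallest margin, and $\Phi(x)$ is the mean of the $\nu$ smallest margins. For $\mu(y)=(y_1-y_2)/2$ this is the problem of [19].

An *exact reduction* is a formulation of a set $K$, depending only on $\mu$, $m$ and $\nu$, such that
$$\max\{\gamma:(x,\gamma)\in K\}=\Phi(x)\quad\text{for all }x\in[-1,1]^{km}.\tag{2}$$
Substituting the scores of $f$ for $x$ and maximizing $\gamma$ then solves the problem over tuples, for any sample and any base functions. Conversely, a program used in this way must satisfy (2), as the case $N=1$ shows.

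The lower bounds assume the usual setting $\nu=\lceil\varepsilon m^k\rceil$ with $\varepsilon\in(0,1)$ fixed. The upper bounds hold for all $\nu$. Hidden constants may depend on $k$, $\mu$, $\varepsilon$ and $b$.

## 3 Hard margin constraints over tuples

The hard margin over *all* tuples always has a formulation of size $O(m)$, since it depends only on the largest and smallest score in each group. In this section, we show that the hard margin over certain *subsets* of tuples cannot be compressed. Section 4 shows that the soft margin over all tuples contains these problems.

Let $t=\lceil k/2\rceil$, and let $\mathcal C\subseteq\mathbb R^k$ consist of the vectors $(p(1),\dots,p(k))$, where $p$ is a polynomial of degree less than $t$. For $k=3,4$ these are the arithmetic progressions. For $\mathcal T\subseteq[m]^k$ define the cone
$$C(\mathcal T)=\Big\{x\in\mathbb R^{km}:\ \sum_{j=1}^kx_{j,i_j}\ge0\text{ for all }\mathbf i\in\mathcal T\Big\}.$$

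**Theorem 3.** For all $k\ge2$ and $b\ge1$ there is $c>0$ with the following property. Let $\mathcal T\subseteq\mathcal C\cap[m]^k$ and $\eta>0$, and let $K$ satisfy
$$C(\mathcal T)\cap[-\eta,\eta]^{km}\subseteq K\subseteq C(\mathcal T).$$
Then every formulation of $K$ of arity $b$ has size at least $c|\mathcal T|$.

For each tuple we construct a random feasible point at which that tuple has positive slack, while many other tuples are tight. We then show that one constraint of a formulation can account for this positive slack for only $O(1)$ tuples in expectation.

### 3.1 A random feasible point

Define
$$\ell_j(e)=\sum_{i=1}^t\binom{j-1}{i-1}e_i\qquad(e\in\mathbb R^t,\ j\in[k]).$$
The map $\ell=(\ell_1,\dots,\ell_k)$ is a bijection from $\mathbb R^t$ to $\mathcal C$. Its first $t$ rows are unitriangular, so it maps $\mathbb Z^t$ onto $\mathcal C\cap\mathbb Z^k$. A nonzero polynomial of degree less than $t$ has at most $t-1$ roots. Hence
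$$\text{every nonzero vector of }\mathcal C\text{ has more than }k/2\text{ nonzero entries.}\tag{3}$$

We fix the following objects, which depend only on $k$.

- A basis $\mathcal D$ of $\mathcal C^\perp$ consisting of integer vectors, and $\delta=1/(4\max_{\chi\in\mathcal D}\|\chi\|_1)$.
- The set $U=\{-D,\dots,D\}^t$ and the number $\kappa=1/(4|U|)$, where the integer $D\ge1$ is so large that $\cos^{2D}(\pi2^{-k}\delta)\le\kappa$.
- The finite family $\mathcal L$ of nonzero subspaces of $\mathbb R^t$ that are intersections of sets $u^\perp$ with $u\in U$. It includes $\mathbb R^t$.

For a real number $a$, let $\|a\|$ be its distance to the nearest integer.

For $V\in\mathcal L$, call a finite nonempty set $B\subseteq\mathbb Z^t$ *$V$-spread* if it lies in a translate of $V$ and the map $e\mapsto u\cdot e$ is injective on $B$ for every $u\in U\setminus V^\perp$. Nonempty subsets of $V$-spread sets are $V$-spread. The first lemma is a variant of the sunflower argument [6].

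**Lemma 4.** Every finite nonempty $A\subseteq\mathbb Z^t$ contains, for some $V\in\mathcal L$, a $V$-spread set of size at least $|A|^{1/t}/|U|$.

*Proof.* Let $n=|A|^{1/t}$. Choose $V\in\mathcal L$ of least dimension $r$ such that some translate of $V$ contains at least $n^r$ points of $A$. Call this set of points $A'$.

For $u\in U\setminus V^\perp$, a level set of $u\cdot e$ in $A'$ lies in a translate of $V\cap u^\perp$. It therefore has at most $n^{r-1}$ points, by minimality if $r\ge2$ and trivially if $r=1$. Repeatedly select a point of $A'$ and delete all these level sets through it. This selects at least $n/|U|$ points, and they form a $V$-spread set. □

**Lemma 5.** Let $B$ be $V$-spread, let $e\in\mathbb Z^t$ satisfy $B-e\subseteq V$, and let $z\in V$. Draw $\theta$ uniformly from $[0,1)$. With probability at least $1-1/(4\kappa^2|B|)$, at least $\kappa|B|$ points $e'\in B$ satisfy
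$$\|\theta\,\ell_j(e'-e)-\ell_j(z)\|\le\delta\quad\text{for all }j\in[k].\tag{4}$$

*Proof.* Let
$$\psi(y)=\prod_{i=1}^t\cos^{2D}(\pi y_i)=\sum_{u\in U}a_u\exp(2\pi\mathrm i\,u\cdot y).$$
The $a_u$ are products of binomial probabilities. They are nonnegative and sum to 1, and the largest is $a_0\ge1/|U|=4\kappa$.

Average $\psi(\theta(e'-e)-z)$ over $e'\in B$. Each $u\in V^\perp$ contributes exactly $a_u$, so these terms total at least $4\kappa$. For any other $u$, the integers $u\cdot(e'-e)$ are distinct, so its contribution has $L^2$ norm $a_u|B|^{-1/2}$ as a function of $\theta$. By the triangle inequality and Markov's inequality, the sum of these other contributions exceeds $2\kappa$ in absolute value with probability at most $1/(4\kappa^2|B|)$.

Outside this event the average is at least $2\kappa$. We have $\psi\le1$ everywhere, and $\psi(y)\le\kappa$ unless $\|y_i\|\le2^{-k}\delta$ for all $i$. So at least $\kappa|B|$ of the points $\theta(e'-e)-z$ satisfy the latter condition. The coefficients of $\ell_j$ are nonnegative integers with sum at most $2^k$, which gives (4). □

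**Lemma 6.** There are constants $\beta\in(0,1)$ and $C_1$, depending only on $k$, and random functions $g_1,\dots,g_k:\mathbb Z\to[-k,k]$ such that $G(e)=\sum_jg_j(\ell_j(e))$ has the following properties.

(a) Always, $G\ge0$ on $\mathbb Z^t$ and $G(0)>0$.

(b) Let $B$ be $V$-spread and $e\in B$. With probability at least $1-C_1|B|^{-2t}$, more than $\beta|B|$ points $e'\in B$ satisfy $G(e'-e)=0$.

*Proof.* **Patterns.** For $V\in\mathcal L$, let $J_V$ be the set of $j$ for which $\ell_j$ is not identically zero on $V$. By (3), $|J_V|>k/2$.

A *pattern* $\sigma$ assigns to each $j\in[k]$ a label, which is either the symbol $*$ or a space $V\in\mathcal L$ with $j\in J_V$. It is *pure* if all its labels are $*$, or if for some $V$ it equals $V$ on $J_V$ and $*$ elsewhere. A *target* $z$ is a choice of a point $z_V\in V$ for each $V\in\mathcal L$, together with $z_*=0$.

We claim that for each impure pattern $\sigma$ there are a target $z$ and a vector $\chi\in\mathcal D$ with
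$$\sum_j\chi_j\,\ell_j(z_{\sigma(j)})=\tfrac12.\tag{5}$$
Any two sets $J_V$ intersect. Since $\sigma$ is impure, it follows that for some $V$ the set $J=\sigma^{-1}(V)$ is a nonempty proper subset of $J_V$. Choose $y\in V$ with $\ell_j(y)\ne0$ for all $j\in J_V$. Then $\ell(y)$ is the sum of two nonzero vectors, supported on $J$ and on $J_V\setminus J$. By (3), one of them is not in $\mathcal C$. Their sum is in $\mathcal C$, so neither is. Hence $\sum_{j\in J}\chi_j\ell_j(y)\ne0$ for some $\chi\in\mathcal D$. Taking $z_V$ to be a suitable multiple of $y$, and all other points of the target to be zero, proves (5).

**Construction.** Form a list of targets $z^1,\dots,z^s$ with $2tk+1$ copies of the target of each impure pattern. Its length $s$ depends only on $k$. Draw $\theta_1,\dots,\theta_s$ independently and uniformly from $[0,1)$.

At position $j$, an integer $a$ *carries* the label $*$ if $a=0$. It carries the label $V$, where $j\in J_V$, if
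$$\|\theta_ra-\ell_j(z^r_V)\|\le\delta\quad\text{for all but at most }2t\text{ indices }r\in[s].$$
Give $*$ the cost $1$, and give $V$ the cost $-(k-|J_V|)/|J_V|\in(-1,0]$. Every pure pattern then has total cost $0$, except the all-$*$ pattern, which costs $k$. Let $g_j(a)$ be the least cost of a label that $a$ carries at position $j$, and let $g_j(a)=k$ if it carries none.

**Proof of (a).** Suppose that $\ell_j(e)$ carries $\sigma(j)$ for every $j$. We show that $\sigma$ is pure. Otherwise, among the $2tk+1$ indices assigned to $\sigma$, some $r$ is exceptional for no position. Since $\chi\cdot\ell(e)=0$, equation (5) gives the contradiction
$$\tfrac12=\Big\|\sum_j\chi_j\big(\theta_r\ell_j(e)-\ell_j(z^r_{\sigma(j)})\big)\Big\|\le\|\chi\|_1\,\delta\le\tfrac14 .$$

If every $\ell_j(e)$ carries a label, the cheapest labels therefore form a pure pattern, and $G(e)\ge0$. If some $\ell_j(e)$ carries none, then $G(e)\ge k-(k-1)>0$. Finally, a pattern with exactly one label other than $*$ is impure, because $|J_V|\ge2$. Thus $0$ carries only $*$ at each position, and $G(0)=k$.

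**Proof of (b).** Put $B_0=B$. In round $r=1,\dots,s$, consider the points of $B_{r-1}$ that satisfy (4) with $\theta_r$ and $z^r_V$. If there are at least $\kappa|B_{r-1}|$ of them, let them form $B_r$. Otherwise say that the round *fails*, and put $B_r=B_{r-1}$.

Always $|B_r|\ge\kappa^s|B|$. By Lemma 5, each round fails with probability at most $q=1/(4\kappa^{s+2}|B|)$, conditionally on the earlier rounds. So the probability that at least $2t$ rounds fail is at most $2^sq^{2t}=C_1|B|^{-2t}$.

Suppose that fewer rounds fail, and let $e'\in B_s$. Then $\ell_j(e'-e)$ carries $V$ for $j\in J_V$, and is zero for $j\notin J_V$. Hence $G(e'-e)\le0$, with equality by (a). Take $\beta=\kappa^s/2$. □

### 3.2 Counting constraints

*Proof of Theorem 3.* Let $T=\ell^{-1}(\mathcal T)\subseteq\mathbb Z^t$. Consider a formulation of $K$ with solution set $Y$ and constraints $\pi_l(y)\in K_l$ for $l\in[R]$.

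For $e\in T$, the slack $s_e(y)=\sum_jx_{j,\ell_j(e)}$ is an affine function of $y$ that is nonnegative on $Y$. The convex set $Y_e=\{y\in Y:s_e(y)=0\}$ is nonempty, since $0\in K$. Let $\Lambda_l(e)\subseteq\mathbb R^b$ be the affine hull of $\pi_l(Y_e)$. For $y\in Y$,
$$s_e(y)=0\iff\pi_l(y)\in\Lambda_l(e)\text{ for all }l.\tag{6}$$
The forward implication is immediate. For the converse, take $y_0$ in the relative interior of $Y_e$. Then each $\pi_l(y_0)$ is in the relative interior of $\pi_l(Y_e)$. For small $\lambda>0$, the point $y'=y_0+\lambda(y_0-y)$ therefore satisfies all constraints and equations. Thus $0\le s_e(y')=-\lambda s_e(y)$, which proves (6).

Draw $G$ as in Lemma 6, and put $Z(e)=\{e'\in T:G(e'-e)=0\}$. Let $\mathcal E_l(e)$ be the event
$$\bigcap_{e'\in Z(e)}\Lambda_l(e')\not\subseteq\Lambda_l(e),$$
where an intersection over no sets is $\mathbb R^b$.

The point $x_{j,a}=(\eta/k)\,g_j(a-\ell_j(e))$ has slack $(\eta/k)\,G(e'-e)$ at $e'$. So it lies in $K$, is tight on $Z(e)$, and is not tight at $e$. Applying (6) to a preimage of this point shows that $\mathcal E_l(e)$ occurs for some $l$. Consequently,
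$$|T|\le\sum_{l=1}^R\sum_{e\in T}\Pr[\mathcal E_l(e)].\tag{7}$$

Fix $l$. We claim that every nonempty $A\subseteq T$ contains a point $e$ with
$$\Pr[\mathcal E_l(e)]\le C_2/|A|^2,\tag{8}$$
where $C_2$ depends only on $k$ and $b$.

Take a $V$-spread set $B\subseteq A$ from Lemma 4. For an affine subspace $W\subseteq\mathbb R^b$, let $B_W=\{e\in B:W\subseteq\Lambda_l(e)\}$. We allow $W=\emptyset$, with dimension $-1$. Choose $W$ to maximize $|B_W|\,\beta^{-\dim W}$. Comparison with the empty subspace gives
$$|B_W|\ge\beta^{b+1}|B|\ge\beta^{b+1}|A|^{1/t}/|U|.$$
If $B'\subseteq B_W$ and $|B'|>\beta|B_W|$, then $\bigcap_{e'\in B'}\Lambda_l(e')=W$. Indeed, this intersection contains $W$, and a larger dimension would contradict the choice of $W$.

Now take any $e\in B_W$ and apply Lemma 6(b) to $B_W$. Except with probability at most $C_1|B_W|^{-2t}\le C_2/|A|^2$, the set $Z(e)$ contains such a $B'$. The intersection defining $\mathcal E_l(e)$ then lies in $W\subseteq\Lambda_l(e)$, so the event does not occur. This proves (8).

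Removing the points of $T$ one at a time by (8) gives
$$\sum_{e\in T}\Pr[\mathcal E_l(e)]\le C_2\sum_{n\ge1}n^{-2}<2C_2.$$
By (7), $R\ge|T|/(2C_2)$. □

We next pass to sums over all tuples. Let
$$H_{k,m}(u)=\sum_{\mathbf i\in[m]^k}(u_{1,i_1}+\dots+u_{k,i_k})_+ .$$

**Corollary 7.** Let $k\ge3$ and $\eta>0$. Every formulation of arity $b$ of the set $\{(u,s):\|u\|_\infty\le\eta,\ s\ge H_{k,m}(u)\}$ has size $\Omega(m^{\lceil k/2\rceil})$, uniformly in $\eta$.

*Proof.* Let $\mathcal T=\mathcal C\cap[m]^k$. It contains $\ell(e)$ for all $e\in[\lfloor m/2^k\rfloor]^t$, so $|\mathcal T|=\Omega(m^t)$.

A generic $\chi\in\mathcal C^\perp$ satisfies $\chi\cdot\mathbf i\ne0$ for every $\mathbf i\in[m]^k\setminus\mathcal T$. Put $u^0_{j,a}=\chi_ja$, with $\chi$ scaled so that $\|u^0\|_\infty\le\eta/2$. For sufficiently small $\zeta\in(0,\eta/2)$ and $\|x\|_\infty\le\zeta$, the sum for each tuple outside $\mathcal T$ has the same sign at $u^0-x$ as at $u^0$. Hence
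$$H_{k,m}(u^0-x)=A(x)+\sum_{\mathbf i\in\mathcal T}\Big(-\sum_jx_{j,i_j}\Big)_+$$
with $A$ affine.

Add the equations $u=u^0-x$ and $s=A(x)$, and the $2km$ inequalities $\|x\|_\infty\le\zeta$. The result is a formulation of $C(\mathcal T)\cap[-\zeta,\zeta]^{km}$. Theorem 3 applies, and the added inequalities are negligible because $t\ge2$. □

## 4 Exact reductions from 1-norm soft margin optimization over tuples

In this section, we bound the size of exact reductions from below in terms of the width, and then give the constructions.

### 4.1 Lower bounds

**Theorem 8.** Let $\mu$ be a margin of width $w$, and let $\nu=\lceil\varepsilon m^k\rceil$. If $w\ge3$, every exact reduction of arity $b$ has size $\Omega(m^{\lceil w/2\rceil})$. If $w=2$, every linear exact reduction has size $\Omega(m\log m)$.

*Proof.* A *crease* of a convex piecewise linear function is a nonempty relatively open subset of a hyperplane at whose points the function is not differentiable. We first choose $a\in[-1,1]^k$ so that
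$$\varphi(y)=(\mu(a)-\mu(y))_+$$
has a crease in $(-1,1)^k$ whose normal $\omega$ has $w$ nonzero entries.

If the width is attained by a vertex $v$, take $a\in(-1,1)^k$ at which $v$ is the unique minimizer. Near $a$ we have $\varphi(y)=(v\cdot(a-y))_+$, so $\omega=v$ works. If the width is attained by adjacent vertices $v,v'$, let $a$ maximize $\mu$ on the cube. Then $\varphi=\mu(a)-\mu$ on the cube, and the points of the open cube whose minimizers are exactly $v$ and $v'$ form a crease with $\omega=v-v'$. In either case, renumber the groups so that the support of $\omega$ is $[w]$.

Next we fix the optimal $\rho$. In each group, declare $m'=\lfloor m\min(\varepsilon,1-\varepsilon)/(2k)\rfloor$ instances *active*. Give all other instances of group $j$ the score $a_j$. At most $\min(\varepsilon,1-\varepsilon)m^k/2$ tuples contain an active instance, and all remaining tuples have margin $\mu(a)$. Whatever the active scores are, the $\nu$-th smallest margin is therefore $\mu(a)$, and
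$$\Phi(x)=\mu(a)-\frac1\nu\sum_{\mathbf i}\varphi(x[\mathbf i]).\tag{9}$$

For $J\subseteq[k]$, let $\varphi_J(y)$ be the value of $\varphi$ after replacing $y_j$ by $a_j$ for all $j\notin J$. These convex functions are affine on the cells of some finite hyperplane arrangement. Choose a point $y^0$ of the crease that lies on no hyperplane of the arrangement other than that of the crease. For all sufficiently small $y$,
$$\varphi_J(y^0+y)=A_J(y)+\lambda_J(\omega\cdot y)_+ ,$$
where $A_J$ is affine, $\lambda_J\ge0$ and $\lambda_{[k]}>0$. Since $\varphi_J$ does not depend on coordinates outside $J$, we have $\lambda_J=0$ unless $[w]\subseteq J$.

Give active instance $i$ of group $j$ the score $y^0_j+u_{j,i}/\omega_j$ if $j\le w$, and the score $y^0_j$ otherwise. Group the tuples in (9) by their set $J$ of active positions. For some $\eta>0$ and all $\|u\|_\infty\le\eta$, we obtain
$$\Phi(x(u))=A(u)-\lambda H_{w,m'}(u),$$
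with $A$ affine and $\lambda>0$.

Now add $x=x(u)$, $\|u\|_\infty\le\eta$ and $\lambda s\ge A(u)-\gamma$ to an exact reduction of size $R$. This gives a formulation of size $R+O(m)$ of the epigraph of $H_{w,m'}$ over a box. For $w\ge3$, Corollary 7 completes the proof.

For $w=2$, consider the regions
$$-u_{2,1}<u_{1,\pi(1)}<-u_{2,2}<u_{1,\pi(2)}<\cdots,$$
one for each permutation $\pi$ of $[m']$. The function $H_{2,m'}$ has a different gradient on each, so its epigraph has at least $m'!$ faces. An affine image of a polyhedron with $R'$ inequalities has at most $2^{R'}$ nonempty faces. Thus $R+O(m)\ge\log_2(m'!)$. □

### 4.2 Pairs, linear margins and three classes

By (1), a formulation of the epigraph of the total loss $\sum_{\mathbf i}(\rho-\mu(x[\mathbf i]))_+$, as a function of $(x,\rho)$, gives an exact reduction of the same size.

**Theorem 9.** There are linear exact reductions of the following sizes.

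(a) $O((p+n)\log(p+n))$ for the soft margin over all pairs of $p$ positive and $n$ negative instances.

(b) $O(m^{\lceil w/2\rceil}\log m)$ for a linear margin with $w$ nonzero coefficients.

(c) $O(m^2\log m)$ for $\mu(y)=\min(y_1-y_2,\,y_2-y_3)/2$.

*Proof.* For a vector $z$ of any length, let $\Gamma(z)=\sum_{i<i'}|z_i-z_{i'}|$. This function is convex and symmetric, and it is linear on sorted vectors. For $u\in\mathbb R^p$ and $u'\in\mathbb R^n$,
$$\Delta(u,u'):=\sum_{i,j}|u_i-u'_j|=\Gamma(u,u')-\Gamma(u)-\Gamma(u').$$
We claim that
$$\Delta(u,u')=\min\{\Gamma(z)-\Gamma(\bar u)-\Gamma(\bar u'):\ u\preceq\bar u,\ u'\preceq\bar u',\ (\bar u,\bar u')\preceq z\}.\tag{10}$$
At a feasible point, $\Gamma(z)\ge\Gamma(\bar u,\bar u')$, so the objective is at least $\Delta(\bar u,\bar u')$. This is at least $\Delta(u,u')$, because $\Delta$ is convex and symmetric in each argument. Sorting the vectors attains equality.

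The objective in (10) is linear, since $z$, $\bar u$ and $\bar u'$ are sorted. By Theorem 1 and the identity $(a)_+=(a+|a|)/2$, the epigraph of $\sum_{i,j}(u_i-u'_j)_+$ has a linear formulation of size $O((p+n)\log(p+n))$. Substituting $\rho-x_{1,i}/2$ for $u_i$ and $-x_{2,j}/2$ for $u'_j$ proves (a).

For (b), split the support of the coefficient vector $v$ into sets $J,J'$ of size at most $\lceil w/2\rceil$. Let $u$ list all values $\rho-\sum_{j\in J}v_jx_{j,i_j}$, and let $u'$ list all values $\sum_{j\in J'}v_jx_{j,i_j}$. The total loss is $m^{k-w}\sum_{i,j}(u_i-u'_j)_+$.

For (c), fix the middle instance $i_2$, and put
$$u_i=\big(\rho-(x_{1,i}-x_{2,i_2})/2\big)_+,\qquad u'_j=\rho-(x_{2,i_2}-x_{3,j})/2.$$
The loss of $(i,i_2,j)$ is $u'_j+(u_i-u'_j)_+$. It is nondecreasing in $u_i$, so $u_i$ can be replaced by a variable with two linear lower bounds. Each of the $m$ choices of $i_2$ costs $O(m\log m)$ inequalities. □

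The margin in (c) has width 3, since its two vertices differ by $(1,-2,1)/2$. By Theorem 8, part (a) is optimal among linear programs when $p=n$, and parts (b) and (c) are optimal up to a factor $O(\log m)$.

### 4.3 Worst-pair margins

Identity (10) relies on the number of separated pairs being a quadratic function of the group counts. For longer tuples the corresponding polynomial has higher degree. We split its domain into boxes on which the quadratic terms dominate the higher ones.

**Theorem 10.** Every worst-pair margin has a linear exact reduction of size $O(m\log^{k+1}m)$.

*Proof.* Groups outside $P\cup Q$ only multiply the loss by a power of $m$, so assume $P\cup Q=[k]$. After adding $2\rho$ to the scores in the groups of $Q$, it suffices to formulate the epigraph of
$$\Psi(x)=\sum_{\mathbf i}\Big(\max_{j\in Q}x_{j,i_j}-\min_{j\in P}x_{j,i_j}\Big)_+ .$$

**Dual form.** For a set $X$ of instances, let $F(X)$ count the tuples that have a $Q$-member in $X$ and a $P$-member outside $X$. If $X$ has $n_j$ instances of group $j$, then $F(X)$ equals
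$$p(n)=\Big(m^{|Q|}-\prod_{j\in Q}(m-n_j)\Big)\Big(m^{|P|}-\prod_{j\in P}n_j\Big).$$
This polynomial is multilinear, and $\partial_i\partial_jp\le0$ on $[0,m]^k$ for $i\ne j$. So $F$ is submodular. It vanishes on the empty set and the full set, and $\Psi(x)$ is the integral in Theorem 2(a).

Thus $\Psi(x)=\max_{d\in\mathcal B}d\cdot x$, where $\mathcal B$ consists of the vectors $d$ with sum zero and $(d,0)\in E(F)$. By linear programming duality, a linear formulation of $\mathcal B$ gives one of the epigraph of $\Psi$ with one more inequality.

The polytope $\mathcal B$ is invariant under permutations within groups. Hence $d\in\mathcal B$ if and only if some $\bar d\in\mathcal B$ satisfies $d_j\preceq\bar d_j$ for every group $j$. These relations cost $O(m\log m)$ inequalities. For sorted $\bar d$ with sum zero, membership in $\mathcal B$ means
$$\sum_j\sum_{i\le n_j}\bar d_{j,i}\le p(n)\qquad\text{for all }n\in\{0,\dots,m\}^k.\tag{11}$$

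**Boxes.** Put $\eta=12^{-k}$. Cover $\{0,\dots,m\}$ by integer intervals $[a,a+L]$, where $L$ is zero or a power of two and $L\le\eta\min(a,m-a)$. Start at $a=0$, take the largest admissible $L$, and continue at $a+L+1$. Each step has length at least $\max(1,\eta\min(a,m-a)/2)$, so $O(\log m)$ intervals suffice. Their products give $O(\log^km)$ boxes. It remains to express the inequalities (11) for one box $\prod_j[a_j,a_j+L_j]$ with size $O(m\log m)$.

Coordinates with $L_j=0$ are constants. If all coordinates are constants, there is only one inequality. For the other coordinates put $y_j=(n_j-a_j)/L_j\in[0,1]$, and expand
$$p=\sum_Sc_S\prod_{j\in S}y_j,\qquad c_S=\partial_Sp(a)\prod_{j\in S}L_j.$$
For distinct $i,j$ we have
$$c_{\{i,j\}}\le0,\qquad|c_S|\le\eta\,|c_{\{i,j\}}|\quad\text{whenever }\{i,j\}\subsetneq S.\tag{12}$$
To see the second inequality, note that $-\partial_i\partial_jp$ is multilinear and nonnegative on $[0,m]^k$. By interpolation from the corners, it is a nonnegative combination of products with one factor $n_l$ or $m-n_l$ for each $l$. At the point $a$, applying $L_l\partial_l$ to such a factor multiplies its absolute value by at most $L_l/\min(a_l,m-a_l)\le\eta$.

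**Decomposition on a box.** Write $y_T=\sum_{j\in T}y_j$. For $r=|S|\ge3$, use the polarization identity
$$\prod_{j\in S}y_j=\sum_{T\subseteq S}(-1)^{r-|T|}\,\frac{y_T^r}{r!}.$$
On $[0,k]$ the second derivative of $s^r/r!$ is at most $3^k$, so both functions $\pm s^r/r!-3^ks^2/2$ are concave. Therefore $c_S\prod_{j\in S}y_j$ is a sum of concave functions of the $y_T$, plus
$$\tfrac12\,3^k|c_S|\sum_{T\subseteq S}y_T^2 .$$
By (12), these corrections together add at most $3^k4^k\eta\,|c_{\{i,j\}}|=|c_{\{i,j\}}|$ to the coefficient of $y_iy_j$. That coefficient remains nonpositive. Substituting $-2y_iy_j=-(y_i+y_j)^2+y_i^2+y_j^2$, we obtain
$$p=c_\emptyset+\sum_{T\ne\emptyset}f_T(y_T)+\sum_j\beta_jy_j^2,$$
where every $f_T$ is concave on $[0,k]$ and every $\beta_j\ge0$.

The convex terms can be absorbed into $\bar d$. Define
$$\tilde d_{j,i}=\bar d_{j,a_j+i}-\beta_j\frac{2i-1}{L_j^2}\quad(i\in[L_j]),\qquad\tau=\sum_{j=1}^k\sum_{i\le a_j}\bar d_{j,i}-c_\emptyset .$$
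Each sequence $\tilde d_j$ is still nonincreasing, so its largest sum of a given cardinality is a prefix sum. Hence (11) holds on the box if and only if
$$(\tilde d,\tau)\in E\Big(\sum_TF_T\Big),\qquad F_T(X)=f_T\Big(\sum_{j\in T}\frac{|X_j|}{L_j}\Big),$$
where $X_j\subseteq[L_j]$ is the part of $X$ in group $j$. Each $F_T$ is a concave function of a nonnegative additive weight, and so is submodular. By Theorem 2(b), it suffices to formulate each of the fewer than $2^k$ sets $E(F_T)$.

**One concave term.** Let $L=\max_jL_j$, and consider a candidate point $(d,\tau)$ of $E(F_T)$. For $j\in T$, replace each entry $d_{j,i}$ by $L/L_j$ equal parts. This gives a vector $\hat d$ of length $|T|L\le km$. Then $(d,\tau)\in E(F_T)$ if and only if
$$\tau+\sum_{j\notin T}\sum_i(d_{j,i})_++\hat d(\hat X)\le f_T(|\hat X|/L)\tag{13}$$
for every set $\hat X$ of parts. Indeed, the left side minus the right side is convex in the fractions of the original entries that are selected. So it is maximized when each entry is selected entirely or not at all.

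To impose (13), introduce $z$ with $\hat d\preceq z$, and write one inequality for each prefix sum of $z$, including the empty one. Replace each positive part by a variable with two lower bounds. By Theorem 1, the size is $O(m\log m)$. □

### 4.4 The dichotomy

**Theorem 11.** Let $\mu$ be a margin, and let $\nu=\lceil\varepsilon m^k\rceil$. If $\mu$ is a worst-pair margin, it has a linear exact reduction of size $O(m\log^{k+1}m)$. Otherwise, every exact reduction of bounded arity has size $\Omega(m^2)$.

*Proof.* By Theorems 8 and 10, it suffices to show that a margin of width 2 is a worst-pair margin. Each of its vertices has the form $v_{ij}=(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})/2$, and each edge is parallel to such a vector. So $\mu$ is linear on every closed cone given by an ordering of the coordinates.

Take $y$ with $\mu(y)>0$. Up to an added constant vector, $y$ is a nonnegative combination of the indicators of its upper level sets, all of which lie in one such cone. Hence $\mu(\mathbf 1_S)>0$ for some $S$. It follows that $i\in S$ and $j\notin S$ for every $v_{ij}\in\mathcal V$. Let $P$ and $Q$ be the disjoint sets of first and second indices that occur.

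Suppose that $v_{ij}\notin\mathcal V$ for some $i\in P$ and $j\in Q$. There are $v_{ij'},v_{i'j}\in\mathcal V$ with $i'\ne i$ and $j'\ne j$. Each coordinate is either nonnegative or nonpositive throughout $\operatorname{conv}\mathcal V$, so the points supported on $\{i,i',j,j'\}$ form a face. Its vertices are $v_{ij'}$, $v_{i'j}$ and possibly $v_{i'j'}$. Thus $v_{ij'}$ and $v_{i'j}$ are adjacent. Their difference has four nonzero entries, a contradiction. Hence $\mathcal V=\{v_{ij}:i\in P,\ j\in Q\}$. □

The results also apply to two polyhedra outside ranking. The *extension complexity* of a polyhedron is the least size of a linear formulation of it.

**Corollary 12.** (a) The epigraph of $(\max,+)$-convolution, $\{(u,v,z):u_i+v_j\le z_{i+j}\text{ for all }i,j\in[n]\}$, has extension complexity $\Theta(n^2)$. The lower bound holds for every bounded arity.

(b) For fixed $k\ge3$, the convex hull of the degree sequences of $k$-partite $k$-uniform hypergraphs with $m$ vertices per part has extension complexity between $\Omega(m^{\lceil k/2\rceil})$ and $O(m^{\lceil k/2\rceil}\log m)$.

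*Proof.* For (a), apply Theorem 3 to the $n^2$ progressions $(2i,\,i+j,\,2j)$, with $x_{1,2i}=-u_i$, $x_{2,l}=z_l$ and $x_{3,2j}=-v_j$.

For (b), the support function of the polytope is $H_{k,m}$. By linear programming duality, the extension complexities of a polytope and of the epigraph of its support function differ by at most one. Apply Corollary 7 and the construction in Theorem 9(b). □

## 5 Conclusion and Future Work

We have characterized the margins for which soft margin optimization over tuples reduces exactly to a problem of nearly linear size. They are the worst-pair margins, which include that of the AUC. All others require at least quadratic size. For linear margins and for three-class ranking, the bounds match up to a logarithmic factor.

These results concern the size of exact formulations. They do not bound the running time of adaptive algorithms, and they do not cover approximate reductions or semidefinite constraints of unbounded dimension. The constants are large, and we make no claim about practical speed.

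It remains open to remove the logarithmic gaps and to find the exponent for every nonlinear margin. A first case is ranking with four ordered classes, for which Theorem 8 gives $\Omega(m^2)$.
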